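# The Least Coherence of a Redundant Angle Grid over All Pilot Designs in Hybrid MIMO Channel Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Grid-based channel estimation by orthogonal matching pursuit (OMP) needs a fine angle grid for accuracy and a small coherence for its guarantees. We determine how far pilot design can reconcile the two for a half-wavelength uniform linear array with $N$ antennas and $G\ge N$ grid points equally spaced in the cosine of the angle. The least coherence over all pilot matrices equals the value of a linear program over antenna powers. For hybrid pilots with $M$ orthonormal beams and a freely chosen unitary constant-modulus radio-frequency (RF) matrix, a second linear program gives the least coherence to within $4\sqrt{\ln(4G)/M}$. We solve the first program when $G/(N-1)$ is an integer of at least two, where twofold oversampling gives $2/(2+\pi)$ in the large-array limit. We solve the second for even $M\ge4$ on sufficiently fine grids. When $N/M>1$ is fixed and $\epsilon=1-N/G$ tends to zero more slowly than $\sqrt{\ln N/N}$, the least hybrid coherence is asymptotic to $\mathcal C^+(N/M)\epsilon/2$. Here $\mathcal C^+$ is the extremal function that Carneiro, Milinovich and Soundararajan introduced to bound prime gaps. In this regime, consider uniform recovery of noiseless on-grid channels by OMP. Full unitary training handles at most $0.56/\epsilon$ paths, optimal pilots with half as many beams handle at least $0.64/\epsilon$, and no sensing matrix handles $1/\epsilon$.**

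***Index Terms*— Channel estimation, coherence, Fourier optimization, hybrid RF/baseband processing, orthogonal matching pursuit, pilot design.**

## I. Introduction

Millimeter-wave channels have few significant paths, so they can be estimated by sparse recovery on a grid of angles. Lee, Gil and Lee [1] developed this approach for hybrid multiple-input multiple-output (MIMO) systems. They used OMP with a redundant dictionary whose angles have equally spaced cosines, and they designed orthonormal pilots by a total coherence criterion.

Their error bound for $L$ paths assumes full unitary training and requires $\mu<1/(2L-1)$, where $\mu$ is the coherence of the equivalent sensing matrix. This restricts the grid severely. With 32 antennas and three paths, Example 1 of [1] allows $G\le38$, whereas the simulations there use $G=180$. The pilots, however, are a design variable. This leads to the question studied here: *how small can any choice of pilots make the coherence of this grid, and how much finer a grid does that allow?*

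Sensing matrices are usually optimized for a given dictionary by iterative methods [3], [4], including in the millimeter-wave setting [7]. The standard benchmark is the Welch bound [5]. For $G=N$, selecting antennas along a difference set attains it [6], and convex relaxations of row selection are studied in [8]. The closest work is that of Khirwadkar, Rajamäki and Pal [9], who use the same array and grid. They show that coherence controls a bound on the angle detection error, and that every line packing can be realized when $G=N$. For $G>N$ they give a realizability condition and observe that arbitrary packings are generally infeasible. To our knowledge, the optimum for $G>N$ has not been determined. The Welch bound is at most $M^{-1/2}$ for $M$ beams, and we show that the optimum stays bounded away from zero at every fixed oversampling ratio above one.

The contributions are as follows.

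- We reduce the minimization of coherence over all pilots to a linear program. For orthonormal pilots the reduction holds up to a rounding error of $4\sqrt{\ln(4G)/M}$, which the hybrid architecture of [1] achieves with a *row*-permuted discrete Fourier transform (DFT) matrix. The random *column* permutation of [1] cannot, on average, improve on the coherence of full training by more than $O(N_{\rm RF}\ln N/M)$.
- We solve the unrestricted problem when $G=\beta(N-1)$ for an integer $\beta\ge2$. We solve the orthonormal problem for even $M\ge4$ on sufficiently fine grids, which covers the parameters $N=32$, $M=24$, $G\in\{100,180\}$ of [1].
- For slightly redundant grids and large arrays, we identify the optimal constant with the function $\mathcal C^+$ of [12]. The compression ratio $N/M$ takes the place of the Brun–Titchmarsh constant in the prime gap problem.
- For noiseless on-grid channels, we bound the number of paths that OMP can recover uniformly with any sensing matrix. On slightly redundant grids, optimal partial training provably outperforms full unitary training by this measure.

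Several ingredients come from elsewhere. Averaging over a symmetry group is standard. The linear program is a discrete relative of Dolph's sidelobe problem [11], and the rounding step follows the analysis of random harmonic frames [16]. Preconditioning a dictionary to help a greedy algorithm goes back at least to [10]. Our impossibility result adapts the $L^1$-concentration ideas of Logan (see [14]) and the necessity argument of Tropp [2].

Section II gives the model and Section III the reduction. Section IV evaluates the optimum, and Section V treats OMP. Sections VI and VII contain examples and the conclusion.

*Notations:* Matrices and vectors are bold, and indices start at zero. We write $e(x)=e^{j2\pi x}$, $x_+=\max\{x,0\}$, $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and $D_h(u)=\sin(hu/2)/(h\sin(u/2))$. The unitary DFT matrix is $\mathbf U(n,k)=N^{-1/2}e(-nk/N)$. The Fourier transform of $f$ is $\hat f(t)=\int f(x)e(-xt)\,dx$.

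## II. System Model

### A. Dictionary and Pilots

Each end of the link has $N\ge3$ antennas at half-wavelength spacing. The grid of [1] has $\cos\varphi_g=2g/G-1$ for $0\le g<G$, where $G\ge N$. The array response matrix is therefore

$$\bar{\mathbf A}(n,g)=N^{-1/2}(-1)^n e(-ng/G). \tag{1}$$

Grid indices are taken modulo $G$. With transmit pilots $\mathbf F$ and receive pilots $\mathbf W$, the equivalent sensing matrix is

$$\bar{\mathbf Q}=\mathbf Q(\bar{\mathbf A}^*\otimes\bar{\mathbf A}),\qquad \mathbf Q=\mathbf F^T\otimes\mathbf W^H. \tag{2}$$

We consider three classes of pilots.

1. *Unrestricted:* $\mathbf W$ is any matrix with $N$ rows.
2. *Orthonormal:* $\mathbf W^H\mathbf W=\mathbf I_M$. The case $M=N$ is *full training*.
3. *Hybrid:* there are $r=N_{\rm RF}$ RF chains, $N=br$, $M=bm$, and
$$\mathbf W=\mathbf W_{\rm RF}\operatorname{diag}(\mathbf B_0,\dots,\mathbf B_{b-1}).$$
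Here $\mathbf W_{\rm RF}$ is unitary with entries of equal modulus, and each $\mathbf B_i\in\mathbb C^{r\times m}$ has orthonormal columns.

The hybrid pilots are the minimal total coherence designs of [1, Theorem 2], with the RF matrix left free. They are orthonormal.

### B. Coherence and Exact Recovery

Let $\boldsymbol\Gamma=\bar{\mathbf A}^H\mathbf W\mathbf W^H\bar{\mathbf A}$. The coherence of $\mathbf W$ is

$$\mu(\mathbf W)=\max_{g\ne h}\frac{|\boldsymbol\Gamma(g,h)|}{\sqrt{\boldsymbol\Gamma(g,g)\boldsymbol\Gamma(h,h)}}, \tag{3}$$

and we set $\mu(\mathbf W)=1$ if a diagonal entry vanishes. The coherence of $\bar{\mathbf Q}$, with normalized columns, is $\max\{\mu(\mathbf F),\mu(\mathbf W)\}$ [15]. It therefore suffices to design one end. Let $\mu_{\rm all}$ and $\mu_{\rm hyb}$ be the infima of (3) over unrestricted and hybrid pilots. Full training gives $\mu=D_N(2\pi/G)$ [1, Lemma 3].

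Suppose OMP is run on noiseless data with the columns of $\bar{\mathbf Q}$ normalized. Let $L^\star$ be the largest integer such that every on-grid channel with $L\le L^\star$ paths is recovered in $L$ iterations, however ties are broken. We set $L^\star=0$ if a column vanishes. Recovery of $L$ paths is guaranteed when the coherence $\mu$ of $\bar{\mathbf Q}$ is below $1/(2L-1)$ [2], so

$$L^\star\ge\frac1{2\mu}-\frac12. \tag{4}$$

## III. Reduction to a Linear Program

For $\mathbf p\in\mathbb R^N$, put $\hat p(k)=\sum_n p_ne(nk/G)$. For $1\le M\le N$, define

$$\lambda_M=\min\Big\{\max_{1\le k<G}|\hat p(k)|:\ 0\le p_n\le\frac1M,\ \sum_np_n=1\Big\}. \tag{5}$$

Averaging $\mathbf p$ with its reflection does not increase the objective, and it makes $e(-k(N-1)/2G)\hat p(k)$ real. Hence (5) is a linear program. For $M=1$ the upper constraint is inactive. Since $|\hat p(k)|=|\hat p(G-k)|$, only $k\le G/2$ matters.

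*Lemma 1: Let $\mathbf W\ne\mathbf 0$, $\mathbf X=\mathbf W\mathbf W^H$ and $p_n=\mathbf X(n,n)/\operatorname{Tr}\mathbf X$. Then*

$$\mu(\mathbf W)\ge\max_{1\le k<G}|\hat p(k)|.$$

*If $\mathbf X$ is diagonal, then equality holds and $\boldsymbol\Gamma$ has a constant diagonal.*

*Proof:* We have $\sum_ge((n-n')g/G)=G\delta_{nn'}$ for $0\le n,n'<N$. Therefore

$$\sum_g\boldsymbol\Gamma(g+k,g)=\frac{G\operatorname{Tr}\mathbf X}{N}\,\hat p(k). \tag{6}$$

For $k\not\equiv0$, each term has modulus at most $\frac12\mu(\mathbf W)\big(\boldsymbol\Gamma(g+k,g+k)+\boldsymbol\Gamma(g,g)\big)$. Summing over $g$ and using (6) with $k=0$ gives $|\hat p(k)|\le\mu(\mathbf W)$. If $\mathbf X$ is diagonal, then $\boldsymbol\Gamma(g+k,g)=\hat p(k)\operatorname{Tr}\mathbf X/N$ for every $g$. □

Thus the off-diagonal entries of $\mathbf X$ never help. The next lemma shows that the hybrid architecture can remove them.

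*Lemma 2: Let $N=br$ and $M=bm\le N$. For every set $\mathcal S$ of $M$ antennas, there are hybrid pilots for which $\mathbf W\mathbf W^H$ is the diagonal projection onto $\mathcal S$. The RF matrix is $\mathbf U$ with its rows and columns permuted.*

*Proof:* Let block $i$ consist of the columns $i+bq$ of $\mathbf U$, for $0\le q<r$. Take $\mathbf B_i(q,c)=r^{-1/2}e(qc/r)$ for $0\le c<m$. The $n$-th entry of beam $(i,c)$ is

$$\frac{e(-ni/N)}{\sqrt{Nr}}\sum_{q=0}^{r-1}e\big(q(c-n)/r\big),$$

which vanishes unless $n\equiv c\pmod r$. So the $M$ orthonormal beams are supported on the $M$ antennas with $(n\bmod r)<m$, and they span that coordinate subspace. A row permutation maps these antennas onto $\mathcal S$. □

***Theorem 1:*** *Let $G\ge N$.*

*(i) $\mu_{\rm all}=\lambda_1$, and this value is attained by $N$ beams of unit norm.*

*(ii) Every orthonormal pilot matrix with $M$ beams has $\mu(\mathbf W)\ge\lambda_M$, and*

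$$\lambda_M\le\mu_{\rm hyb}\le\lambda_M+4\sqrt{\ln(4G)/M}. \tag{7}$$

*If a solution of (5) is uniform on $M$ antennas, then $\mu_{\rm hyb}=\lambda_M$.*

*Proof:* The lower bounds follow from Lemma 1. For orthonormal pilots, $\mathbf X$ is a projection of trace $M$, so $p_n\le1/M$. For (i), take an optimal $\mathbf p$ and $\mathbf W=\operatorname{diag}(\sqrt{Np_n})\,\mathbf U$. The last assertion of (ii) follows from Lemmas 1 and 2.

For the upper bound in (7), let $t=\sqrt{(8/3)M\ln(4G)}$. The bound is trivial if $t>M$, so assume $t\le M$. Let $\mathbf p$ solve (5), and let $\xi_n$ be independent Bernoulli variables with means $Mp_n$. For real $|c_n|\le1$, Bernstein's inequality gives

$$\Pr\Big\{\Big|\sum_n(\xi_n-Mp_n)c_n\Big|\ge t\Big\}\le2e^{-3t^2/(8M)}=\frac1{2G}.$$

Apply this to $c_n=1$ and to the real and imaginary parts of $e(nk/G)$ for $1\le k\le G/2$. There are at most $G+1<2G$ events, so some outcome avoids all of them.

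Adding or deleting at most $t$ antennas turns this outcome into a set $\mathcal S$ of size exactly $M$. The uniform distribution on $\mathcal S$ has Fourier coefficients within $(1+\sqrt2)t/M\le4\sqrt{\ln(4G)/M}$ of $\hat p(k)$. Lemmas 1 and 2 complete the proof. □

The bound $\lambda_1$ also holds for sensing matrices $\mathbf Q$ without Kronecker structure. Indeed, the columns of $\bar{\mathbf Q}$ with a fixed transmit index have the form $\mathbf W^H\bar{\mathbf A}$ for some $\mathbf W$.

The designs of Theorem 1 give all columns of $\bar{\mathbf Q}$ the same norm. They are therefore unaffected by the absence of column normalization in Algorithm 1 of [1].

Lemma 2 permutes the rows of the RF matrix. Permuting only the columns at random, as in [1], leaves the coherence essentially no better than that of full training.

*Proposition 1: Let $\mathbf W_{\rm RF}$ be $\mathbf U$ with its columns in uniformly random order. Then*

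$$\mathbb E\Big[\inf_{\{\mathbf B_i\}}\mu(\mathbf W)\Big]\ge D_N(2\pi/G)-\frac{r(3+\ln N)}{2M}.$$

*Proof:* Write $\mathbf X=\mathbf U\mathbf P\mathbf U^H$. Here $\mathbf P$ is a projection of trace $M$, and $\mathbf P(k,l)=0$ unless columns $k$ and $l$ lie in the same block. Then

$$M\hat p(1)=\sum_{k,l}\mathbf P(k,l)\,\frac1N\sum_ne\Big(n\Big(\frac1G-\frac{k-l}N\Big)\Big).$$

The diagonal terms have a sum of modulus $MD_N(2\pi/G)$. For $k\ne l$ we have $|\mathbf P(k,l)|\le1/2$, whatever the baseband matrices are. Such a pair shares a block with probability $(r-1)/(N-1)\le r/N$.

Since $|D_N(u)|\le\min\{1,\pi/(N|u|)\}$ on $[-\pi,\pi]$, the sum of $|D_N|$ over $N$ equally spaced points of the circle is at most $2+\sum_{1\le i\le N/2}1/i\le3+\ln N$. So the off-diagonal terms are bounded by a quantity that depends only on the permutation and has mean at most $r(3+\ln N)/2$. Now apply Lemma 1. □

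## IV. Evaluation of the Least Coherence

### A. Integer Oversampling

***Theorem 2:*** *Let $K=N-1$ and $G=\beta K$, where $\beta\ge2$ is an integer. Put $\theta=\pi/\beta$. Then*

$$\mu_{\rm all}=\frac1{1+K\tan(\pi/G)\tan(\theta/2)}. \tag{8}$$

*Denoting this value by $\eta$, an optimal power profile is*

$$p_0=p_K=\frac\eta2+\frac{1-\eta}{2K},\qquad p_n=\frac{1-\eta}K\quad(0<n<K). \tag{9}$$

*Proof:* For the profile (9) and $1\le k\le G/2$, summing a geometric series gives

$$e(-kK/2G)\,\hat p(k)=\eta\cos k\theta+(1-\eta)\frac{\sin k\theta}{K}\cot\frac{\pi k}G. \tag{10}$$

By (8), the right side equals $\eta(\cos k\theta+c\sin k\theta)$, where

$$c=\tan(\theta/2)\tan(\pi/G)\cot(\pi k/G)\in[0,\tan(\theta/2)].$$

We claim that

$$|\cos k\theta+c\sin k\theta|\le1\quad\text{for }0\le c\le\tan(\theta/2). \tag{11}$$

By convexity it suffices to check $c=\tan(\theta/2)$. The left side is then $|\cos((k-\frac12)\theta)|/\cos(\theta/2)$. This is at most one, because $(k-\frac12)\theta$ is at distance at least $\theta/2$ from $\pi\mathbb Z=\beta\theta\mathbb Z$. Hence $\lambda_1\le\eta$.

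For the converse, let $s_n=\cos(2\pi(n-K/2)/G)$ for $0\le n\le K$. Since $s_0=s_K=\cos\theta$, this extends to a $K$-periodic sequence

$$s_n=\sum_{l=0}^{K-1}\gamma_l\,e(nl/K).$$

The expression $s_{n+1}+s_{n-1}-2\cos(2\pi/G)s_n$ vanishes for $n\not\equiv0\pmod K$. At $n=0$ it equals $2\sin\theta\sin(2\pi/G)$. Taking Fourier coefficients gives

$$\gamma_l=\frac{\sin\theta\,\sin(2\pi/G)}{K\big(\cos(2\pi l/K)-\cos(2\pi/G)\big)}.$$

Thus $\gamma_0=\sin\theta/(K\tan(\pi/G))>0$, and $\gamma_l<0$ for $l\ne0$ because $G>K$. Evaluating the series at $n=0$ gives $\sum_{l\ne0}|\gamma_l|=\gamma_0-\cos\theta$.

Now let $\mathbf p$ be optimal for $\lambda_1$. Since $e(nl/K)=e(nl\beta/G)$,

$$\gamma_0=\sum_np_ns_n-\sum_{l=1}^{K-1}\gamma_l\,\hat p(l\beta)\le\lambda_1(1+\gamma_0-\cos\theta).$$

This rearranges to $\lambda_1\ge\eta$. Theorem 1(i) completes the proof. □

*Corollary 1: Fix an integer $\beta\ge2$, and let $\theta=\pi/\beta$ and $G=\beta N$. Suppose that $N\to\infty$, $M/N\to0$ and $M/\ln N\to\infty$. Then $\mu_{\rm all}$ and $\mu_{\rm hyb}$ both tend to*

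$$\mu_\beta=\frac1{1+\theta\tan(\theta/2)}.$$

*Proof:* We display the dependence of (5) on $N$, keeping $G$ fixed. Padding a profile with a zero gives the first inequality below. Convolving a profile with the uniform distribution on $M$ consecutive points gives the last:

$$\lambda_1(N+1)\le\lambda_1(N)\le\lambda_M(N)\le\lambda_1(N-M+1).$$

The left side tends to $\mu_\beta$ by Theorem 2.

For the right side, use (9) with $K=N-M$ and $\eta=\mu_\beta$. Then (10) holds with $\theta'=\pi K/G$ in place of $\theta$, and $\theta'\to\theta$. For $k_0\le k\le G/2$, its modulus is at most $\mu_\beta+1/(k_0\theta')$. For each fixed $k$, it tends to $\mu_\beta(\cos k\theta+k^{-1}\tan(\theta/2)\sin k\theta)$, whose modulus is at most $\mu_\beta$ by (11). Letting $k_0\to\infty$ and applying Theorem 1 proves the claim. □

### B. Fine Grids

On a fine grid, the optimal orthonormal pilots use only the two ends of the array.

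***Theorem 3:*** *Let $M=2h\le N$ with $h\ge2$. Put $P=N-h$ and*

$$\nu=\cos(\pi P/G)\,D_h(2\pi/G).$$

*Then $\lambda_M\ge\nu$. Suppose further that*

$$\nu\ge\max\{1/2,\ D_h(2\pi/P-2\pi/G)\}, \tag{12}$$

*which holds for all sufficiently large $G$ when $N$ and $M$ are fixed. Then $\mu_{\rm hyb}=\lambda_M=\nu$, and this value is attained by the first $h$ and last $h$ antennas.*

*Proof:* Every feasible profile satisfies

$$|\hat p(1)|\ge\sum_np_n\cos\frac{2\pi(n-(N-1)/2)}G.$$

The cosines decrease toward the ends of the array. The right side is therefore smallest for the uniform profile on the $2h$ outer antennas, where it equals $\nu$. For that profile,

$$|\hat p(k)|=|\cos(\pi kP/G)\,D_h(2\pi k/G)|.$$

Assume (12). Then $\nu\ge1/2$ forces $G\ge3P$. The kernel $D_h$ decreases from one to zero on $[0,2\pi/h]$, and $P\ge h$. Hence for $1\le k\le G/P-1$, both factors are largest in modulus at $k=1$.

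For $G/P-1<k\le G/2$, put $u=2\pi k/G$. If $u\le2\pi/h$, then $|D_h(u)|\le D_h(2\pi/P-2\pi/G)$. Otherwise $|D_h(u)|\le1/(h\sin(\pi/h))\le1/2$. In both cases $|\hat p(k)|\le\nu$, so Theorem 1(ii) applies.

Finally, (12) holds for large $G$ because $\nu\to1$ and $D_h(2\pi/P)<1$. □

### C. Slightly Redundant Grids

The condition $\mu<1/(2L-1)$ with large $L$ concerns grids with $G$ close to $N$. This regime is governed by the function

$$\mathcal C^+(A)=\sup_{f\ne0}\frac1{\|f\|_1}\Big(f(0)-A\int_{|t|>1}\hat f(t)_+\,dt\Big),\qquad A\ge1. \tag{13}$$

The supremum is over even, real, continuous $f\in L^1(\mathbb R)$. Carneiro, Milinovich and Soundararajan [12] introduced it to bound gaps between primes under the Riemann hypothesis.

We use three unconditional facts from [12, Theorems 1 and 2, Section 4.1]. First, the supremum may be restricted to $f$ with $\hat f\in L^1$. Second, $1.08\le\mathcal C^+(A)\le\mathcal C^+(1)=2$. Third,

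$$\mathcal C^+(A)\le\frac{1.2}{1-0.222/(A-1)}\qquad(A>1.222). \tag{14}$$

Numerical lower bounds, such as $\mathcal C^+(4)\ge1.17233$, are given in [13]. As a finite supremum of affine functions, $\mathcal C^+$ is convex, and hence continuous on $(1,\infty)$.

We pass between (5) and (13) by interpolation and windowing. Put

$$R=(G-N+1)/2,\qquad \Delta(x)=(1-|x|)_+.$$

For a real $G$-periodic sequence $\psi_n=\sum_{k=0}^{G-1}d_ke(nk/G)$, let $\tilde\psi$ be the piecewise linear function with $\tilde\psi(R+n)=\psi_n$. The antenna indices $0\le n<N$ then correspond to the interval $[R,G-R]$. The other $G-N$ indices correspond, modulo $G$, to $[1-R,R-1]$.

*Lemma 3: For $\sigma>0$, let $T(t)=\tilde\psi(\sigma t)\Delta(\sigma t/G)$ and $s(x)=\int T(t)e(xt)\,dt$. Then*

$$s(0)=\frac G\sigma d_0,\qquad\|s\|_1\le\sum_k|d_k|,\qquad\|s\|_\infty\le\frac G\sigma\max_k|d_k|.$$

*Proof:* Let $\mathcal K=\hat\Delta=\operatorname{sinc}^2$. It satisfies $\int\mathcal K=1$ and $\sum_{l\in\mathbb Z}\mathcal K(y+l)=1$ for all $y$. The Fourier coefficients of $\tilde\psi$ are

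$$c_k=d_{k\bmod G}\,e(-kR/G)\,\mathcal K(k/G),\qquad k\in\mathbb Z,$$

so $\sum|c_k|=\sum|d_k|$. Termwise integration gives $s(x)=(G/\sigma)\sum_kc_k\mathcal K(Gx/\sigma+k)$, and all three statements follow. □

***Theorem 4:*** *Let $1\le M<N$ and $G\ge N+2$. Put $A=G/M$ and $\rho_\pm=(G-N\pm1)/(2G)$. Then*

$$\rho_-\big(\mathcal C^+(A)-\rho_-\big)\le\lambda_M\le\frac{G-M}{N-M}\,\rho_+\big(\mathcal C^+(A)+A\rho_+\big). \tag{15}$$

*Proof:* *Lower bound.* Let $\mathbf p$ solve (5). Extend it by zeros to length $G$, and then periodically. Apply Lemma 3 to $\psi_n=1-Gp_n$, with $\sigma=R-1=\rho_-G$. Here $d_0=0$ and $|d_k|\le\lambda_M$, so $\|s\|_\infty\le\lambda_M/\rho_-$.

Since $1-A\le\tilde\psi\le1$, we have $0\le1-T\le A$ everywhere. For $|t|\le1$ we have $\tilde\psi(\sigma t)=1$, so $1-T(t)=\rho_-|t|$. Hence any admissible $f$ with $\hat f\in L^1$ satisfies

$$\begin{aligned}f(0)&=\int f(x)s(-x)\,dx+\int\hat f(t)(1-T(t))\,dt\\&\le\frac{\lambda_M}{\rho_-}\|f\|_1+\rho_-\|f\|_1+A\int_{|t|>1}\hat f(t)_+\,dt.\end{aligned}$$

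This gives $\mathcal C^+(A)\le\lambda_M/\rho_-+\rho_-$.

*Upper bound.* The objective of (5) is the maximum of $\sum_np_n\phi_n$ over the sequences

$$\phi_n=\operatorname{Re}\sum_{k=1}^{G-1}z_ke(nk/G),\qquad\sum_k|z_k|\le1.$$

By the minimax theorem, one such $\phi$ satisfies $\lambda_M=\min_{\mathbf p}\sum_np_n\phi_n$. This minimum is the mean of the $M$ smallest among $\phi_0,\dots,\phi_{N-1}$. Let $\tau$ be the $M$-th smallest, and put $\psi_n=\tau-\phi_n$. Then

$$\lambda_M=\tau-\frac1M\sum_{n=0}^{N-1}(\psi_n)_+. \tag{16}$$

In particular $\tau\ge0$. Since $\phi$ has mean zero over a period and $|\phi_n|\le1$, we have $\sum_{n<N}\psi_n\ge N\tau-(G-N)$. Inserting this in (16) and using $\lambda_M\ge0$ gives

$$1+\tau\le\frac{G-M}{N-M}. \tag{17}$$

Apply Lemma 3 to $\psi$ with $\sigma=R=\rho_+G$, and let $f=\operatorname{Re}s$. This function is even and continuous, and

$$\hat f(t)=\tfrac12\big(T(t)+T(-t)\big),\qquad f(0)=\tau/\rho_+,\qquad\|f\|_1\le1+\tau.$$

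Moreover,

$$\int_{|t|>1}\hat f_+\le\frac1R\int_{R<|x|<G}\tilde\psi(x)_+\Delta(x/G)\,dx.$$

We split the last integral in two.

- On $R<|x|<G-R$, use periodicity and $\Delta(x/G)+\Delta(x/G-1)=1$ for $0\le x\le G$. This part equals $\int_R^{G-R}\tilde\psi_+$, which is at most $\sum_{n<N}(\psi_n)_+$ by convexity.
- On $G-R<|x|<G$, use $|\tilde\psi|\le1+\tau$. This part is at most $(1+\tau)R^2/G$.

By (13) and (16),

$$(1+\tau)\,\mathcal C^+(A)\ge\frac\tau{\rho_+}-\frac AR\sum_{n<N}(\psi_n)_+-A(1+\tau)\rho_+=\frac{\lambda_M}{\rho_+}-A(1+\tau)\rho_+.$$

Together with (17), this proves the upper bound. □

Taking $M=1$ shows that *every* pilot matrix has coherence at least $\rho_-(1.08-\rho_-)$, regardless of the number of beams.

For the asymptotic statements, put $\epsilon=1-N/G$ and consider the regime

$$r>m\ \text{fixed},\qquad N=br\to\infty,\qquad\epsilon\to0,\qquad\epsilon\sqrt{N/\ln N}\to\infty. \tag{18}$$

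*Corollary 2: In the regime (18),*

$$\mu_{\rm hyb}=\big(\tfrac12\mathcal C^+(N/M)+o(1)\big)\,\epsilon,$$

*and no orthonormal pilots with $M$ beams achieve a smaller leading constant.*

*Proof:* In (15) we have $\rho_\pm\sim\epsilon/2$, $A\to r/m=N/M$ and $(G-M)/(N-M)\to1$. The rounding term in (7) is $o(\epsilon)$. The claim follows from Theorem 1 and the continuity of $\mathcal C^+$. □

Full training has coherence $D_N(2\pi/G)\sim\epsilon$, in agreement with $\mathcal C^+(1)=2$.

## V. Grid Limits for OMP

Coherence gives only a sufficient condition for recovery. We now show that the grid limit is real, and that the gain from optimal pilots is a gain for OMP itself.

*Lemma 4: Let $G>N$ and $q=\lceil G/(G-N+1)\rceil$. There is a vector $\mathbf v\ne\mathbf 0$ with $\bar{\mathbf A}\mathbf v=\mathbf 0$ and*

$$\sum_{0\le g<q}|v_g|\ge\sum_{q\le g<G}|v_g|.$$

*Proof:* Let $H(y)=\cos(\pi y)/(1-4y^2)$. Its Fourier transform is $(\pi/2)\cos\pi t$ for $|t|\le1/2$, and zero elsewhere.

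For $|y|<1/2$, the series $\sum_{l\in\mathbb Z}1/(1-4(y+l)^2)$ telescopes to zero, and only its $l=0$ term is positive. Hence

$$|H(y)|=\sum_{l\ne0}|H(y+l)|. \tag{19}$$

Put $c=(G+N-1)/2$ and

$$u_g=H\Big(\frac{g-(q-1)/2}q\Big)\,e(cg/G),\qquad g\in\mathbb Z.$$

By (19), the indices $0\le g<q$ carry exactly half of $\sum_g|u_g|$. Let $v_g=\sum_lu_{g+lG}$. The triangle inequality then gives the stated inequality for $\mathbf v$.

By Poisson summation, $\sum_{g=0}^{G-1}v_ge(-ng/G)$ is nonzero exactly when the distance from $(n-c)/G$ to $\mathbb Z$ is less than $1/(2q)$. For $0\le n<N$, this distance is at least $R/G\ge1/(2q)$, so $\bar{\mathbf A}\mathbf v=\mathbf 0$. For $n=\lfloor c\rfloor$, it is at most $1/(2G)<1/(2q)$, so $\mathbf v\ne\mathbf 0$. □

***Theorem 5:*** *Let $G>N$. Every sensing matrix $\mathbf Q$, with or without Kronecker structure, has*

$$L^\star<\frac G{G-N+1}<\frac1\epsilon.$$

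*Proof:* We may assume that no column of $\bar{\mathbf Q}$ vanishes. Fix a transmit index. Let $\boldsymbol\Theta$ consist of the corresponding $G$ columns after normalization, and let $a_g>0$ be their original norms.

All cyclic shifts of $\mathbf v$ are null vectors of $\bar{\mathbf A}$. So for each $i$, the vector $z_g=a_gv_{g-i}$ satisfies $\boldsymbol\Theta\mathbf z=\mathbf 0$. Put $\mathcal I=\{i,\dots,i+q-1\}$. The sum of $\|\mathbf z_{\mathcal I}\|_1-\|\mathbf z_{\mathcal I^c}\|_1$ over all $i$ equals

$$\Big(\sum_ga_g\Big)\Big(\sum_{g<q}|v_g|-\sum_{g\ge q}|v_g|\Big)\ge0.$$

Fix an $i$ for which $\|\mathbf z_{\mathcal I}\|_1\ge\|\mathbf z_{\mathcal I^c}\|_1$.

If the columns of $\boldsymbol\Theta_{\mathcal I}$ are dependent, some nonzero channel with at most $q$ paths produces zero data and is not recovered.

Otherwise $\mathbf z_{\mathcal I^c}\ne\mathbf 0$. Choose $\mathbf x$ supported on $\mathcal I$ so that the correlations $\mathbf y=\boldsymbol\Theta^H\boldsymbol\Theta\mathbf x$ satisfy $|y_g|=1$ and $z_g^*y_g=|z_g|$ for $g\in\mathcal I$. Since $\mathbf z^H\mathbf y=0$,

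$$\|\mathbf z_{\mathcal I}\|_1\le\|\mathbf z_{\mathcal I^c}\|_1\max_{g\notin\mathcal I}|y_g|.$$

Hence some index outside $\mathcal I$ has correlation at least one, and OMP may begin with a wrong column.

In both cases $L^\star\le q-1<G/(G-N+1)$. □

***Theorem 6:*** *In the regime (18), the following hold.*

*(i) Full unitary training has $\frac12-o(1)\le\epsilon L^\star\le0.56$ for all large $N$.*

*(ii) There are hybrid pilots with $M$ beams at each end for which $\epsilon L^\star\ge1/\mathcal C^+(N/M)-o(1)$. For large $N$, this exceeds $0.64$, $0.77$ and $0.80$ when $N/M=2$, $4$ and $8$, respectively.*

*Proof:* Part (ii) follows from (4), Corollary 2 and (14). The lower bound in (i) follows from (4) and $D_N(2\pi/G)\sim\epsilon$.

For the upper bound in (i), let $c=(G+N-1)/2$. Subtracting the $G-N$ missing terms from a complete geometric sum gives, for $|g-h|<G$,

$$\boldsymbol\Gamma(h,g)=\frac GN\Big(\delta_{hg}-e\big(c(h-g)/G\big)\,\kappa(h-g)\Big),\qquad\kappa(k)=\frac{\sin(\pi\epsilon k)}{G\sin(\pi k/G)},$$

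where $\kappa(0)=\epsilon$. Since $G-N\to\infty$, we have $\kappa(k)=\epsilon(\operatorname{sinc}(\epsilon k)+o(1))$ uniformly for $|k|\le1/\epsilon$.

Let $J=\lfloor0.28/\epsilon\rfloor$ and $\mathcal I=\{g:1\le|g|\le J\}$. Take a channel whose paths share one transmit index and have receive indices $g\in\mathcal I$, with gains $e(cg/G)$. For $|h|\le J$, its correlation with the column of receive index $h$ and the same transmit index has modulus proportional to

$$\Big|1_{\mathcal I}(h)-\sum_{g\in\mathcal I}\kappa(h-g)\Big|.$$

Put $S(y)=\int_0^y\operatorname{sinc}$. By Riemann sums, uniformly in $h$,

$$\sum_{g\in\mathcal I}\kappa(h-g)=S(0.28+\epsilon h)+S(0.28-\epsilon h)+o(1).$$

The function $S$ is concave on $[0,1]$. The main term therefore lies between $S(0.56)=0.472\ldots$ and $2S(0.28)=0.536\ldots$, and it takes the latter value at $h=0$.

Thus all true columns have correlation at most $0.528+o(1)$, while the false column $h=0$ has correlation at least $0.536-o(1)$. The first iteration fails, so $L^\star<2J\le0.56/\epsilon$. □

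With $N/M=2$, the optimal design takes one quarter of the measurements of full training, yet has a strictly larger $L^\star$. With $N/M=8$, its $L^\star$ is at least 80% of the limit that Theorem 5 places on all sensing matrices.

## VI. Numerical Examples

All values below are evaluations of the preceding formulas.

*Example 1 (integer oversampling):* The large-array limits for $G=\beta N$ are as follows. The Welch bound tends to zero in the setting of Corollary 1.

| $\beta$ | Least coherence $\mu_\beta$ | Full training |
|---|---|---|
| 2 | 0.389 | 0.637 |
| 3 | 0.623 | 0.827 |
| 4 | 0.755 | 0.900 |

*Example 2 (the system of [1]):* Let $N=32$, $M=24$ and $N_{\rm RF}=8$. Condition (12) holds for both grid sizes below, so Theorem 3 gives the exact optimum over orthonormal pilots.

| $G$ | Welch bound | $\mu_{\rm hyb}$ | Full training |
|---|---|---|---|
| 100 | 0.179 | 0.790 | 0.840 |
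| 180 | 0.191 | 0.933 | 0.949 |

The coherence in [1, (33)] is defined without normalizing the columns. By (6), that quantity is at least $(M/N)^2\lambda_M$ for orthonormal pilots, and the design of Theorem 3 attains this value. For $G=100$ its minimum is therefore $0.444$. The best of the three designs reported in [1, Section V] gives $0.575$.

*Example 3 (three paths):* Let $N=32$ and $L=3$. Full training satisfies $\mu<1/5$ only for $G\le38$.

Now take $G=42$ and unrestricted pilots with the profile $(3,1,\dots,1,3)/36$. Then

$$36\,|\hat p(k)|=\Big|\frac{\sin(10\pi k/42)}{\sin(\pi k/42)}-4\cos\frac{11\pi k}{42}\Big|.$$

For $k=1,\dots,4$ this equals $6.38$, $6.99$, $6.64$ and $4.46$. For $5\le k\le21$ it is at most $4+1/\sin(5\pi/42)<6.74$. Hence $\mu<0.195$, and three paths are always recovered. By Theorem 5, no sensing matrix achieves this for $G\ge47$.

## VII. Conclusion

The least coherence of the redundant angle grid of [1] is determined by how the pilots distribute power over the antennas. It equals a linear program for unrestricted pilots, and does so up to a rounding error for hybrid pilots. We obtained closed forms at integer oversampling and on fine grids, and identified the constant for slightly redundant grids with $\mathcal C^+(N/M)/2$. In that regime, optimal partial training lets OMP recover more paths than full unitary training, although no design recovers $1/\epsilon$ paths uniformly.

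The recovery results concern the worst case for noiseless on-grid channels, and they do not imply a lower mean-square error on random channels. The optimal hybrid pilots also leave $N-M$ antennas idle, which matters under per-antenna power limits. Two questions remain open: the exact value of $\mathcal C^+(A)$ for $A>1$, and the best possible value of $\epsilon L^\star$ with $M$ beams, which we have placed between $1/\mathcal C^+(N/M)$ and $1$.
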